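\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\Pdn}{\mathcal{P}^n_2(\R^d)}
\newcommand{\swgg}{\textnormal{SWGG}}
\newcommand{\mswgg}{\textnormal{min-SWGG}}
\newcommand{\fswgg}{\textnormal{min}^{*}\textnormal{-SWGG}}
\newcommand{\pwd}{\textnormal{PWD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\title{Sliced Wasserstein Generalized Geodesics through Sorted Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss $\mswgg$ of Mahey, Chapel, Gasso, Bonet and Courty matches two clouds
of $n$ points in $\R^d$ by sorting them along the best direction. Their main
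result says that each direction gives a distance, and that the minimum over
directions is an upper bound of the Wasserstein distance (WD) which is exact
when $d>2n$. We give a short elementary proof. In place of Cover's theorem on
linearly inducible orderings, we solve $n-1$ homogeneous linear equations,
chosen so that one projected cloud is a translate of the other. This lowers
the threshold to $d\ge n$. We also settle the role of ties, which the original
definition leaves open: exactness holds for all clouds if ties are resolved
optimally, holds in general position for every fixed sorting rule, and can
fail otherwise. The other main properties (generalized geodesic formula, weak
convergence, translation, closed form on a line) are each proved in a
paragraph or two.
\end{abstract}

\section{Introduction}

For two clouds of $n$ points, the Optimal Transport (OT) problem of Monge
\cite{monge} asks for the cheapest one-to-one matching, and its value defines
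the Wasserstein distance (WD). On a line, sorting solves the problem. Several
fast proxies for WD in $\R^d$ are built on this fact.

\medskip\noindent\textbf{Matchings from projections.}
The sliced WD \cite{rabin} averages the costs of one-dimensional problems. The
projected WD \cite{rowland} keeps the sorted matchings and averages their costs
in $\R^d$; see \cite{liu} for general discrete measures. Mahey et al.\
\cite{mahey} call the cost in one direction $\swgg$, and its minimum $\mswgg$.
Their main result \cite[Prop.~3.2]{mahey} states that $\swgg$ is a distance,
that $\mswgg$ lies between WD and the projected WD, and that it equals WD when
$d>2n$. The equality is deduced from Cover's count of the orderings that
projections induce on points in general position \cite{cover}. Tanguy, Chapel
and Delon \cite{tanguy} point out that ties make $\swgg$ ambiguous, repair it,
and restate the equality for $d\ge 2n-1$ in general position. Peyr\'e
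\cite[Prop.~11.35]{peyre} discusses the topology and metric status of a
repaired minimum. D\'iaz Mart\'in et al.\ \cite{sandwich} study exactness for
$W_1$ with nonlinear slicers, and note that a constant slicer is exact if ties
are resolved optimally.

\medskip\noindent\textbf{Matchings through a pivot.}
One may instead match both clouds to a third measure. This underlies
generalized geodesics \cite{ags}, linear OT \cite{wang} and the $\nu$-based WD
\cite{nenna}. In \cite{mahey}, $\swgg$ is rewritten in this way as a
combination of three WDs. Weak convergence and the translation property are
then obtained by following each of the three terms.

\medskip\noindent\textbf{Contributions.}
We reprove \cite[Prop.~3.2]{mahey} and the four other results in the body of
that paper, using none of them as input. The main simplification concerns the
equality. There is no need to realize all orderings of $2n$ points, or even a
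prescribed one. Let $x_i\mapsto y_i$ be an optimal matching, and choose
$\theta$ so that all the displacements $y_i-x_i$ have the same projection on
$\theta$. Then any order that sorts the $x_i$ also sorts the $y_i$. Such a
$\theta$ exists as soon as $d\ge n$, about half of the earlier thresholds. We
are not aware of an earlier use of this choice. The changes are as follows.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Result in \cite{mahey} & Proof there & Proof here\\
\midrule
Equality (3.2) & Cover's theorem, $d>2n$ & $n-1$ linear equations, $d\ge n$\\
Geodesic formula (4.2) & identity for the $\nu$-based WD & parallelogram law in $\R^{nd}$\\
Weak convergence (4.3) & 4.2 and stability of OT maps \cite{cuesta} & limits of sorted lists are sorted\\
Translation (4.4) & 4.2, term by term & expansion of one square\\
Closed form (4.6) & two inequalities between infima & rearrangement, Pythagoras\\
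\bottomrule
\end{tabular}
\end{center}

The tools in the last four rows are standard. Viewing a measure as a vector in
an $L^2$ space is the idea of linear OT \cite{wang}. That view, the
parallelogram law and Pythagoras' theorem all appear in the supplement of
\cite{mahey} (see also \cite[Sec.~9.2]{ags}). The saving comes from working
with these vectors from the start.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:back} lists the classical facts we use.
Section~\ref{sec:main} states the main theorem and Section~\ref{sec:geo} the
other properties. Complete proofs are in Supp.~\ref{app:main} and
\ref{app:geo}.

\medskip\noindent\textbf{Notations.}
We write $|\cdot|$ for the Euclidean norm on $\R^d$ and $\omega$ for the
uniform probability on the unit sphere $\Sd$. A \emph{list} is a vector
$X=(x_1,\dots,x_n)\in(\R^d)^n$, with repetitions allowed. Lists form a
Euclidean space with $\|X\|^2=\frac1n\sum_i|x_i|^2$. We say that $X$ is a list
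\emph{of} $\mu_X=\frac1n\sum_i\delta_{x_i}$, and $\Pdn$ is the set of these
measures. A list is \emph{$\theta$-sorted} if
$\ip{\theta}{x_1}\le\dots\le\ip{\theta}{x_n}$. The projections
$P^\theta x=\ip{\theta}{x}$ and $Q^\theta x=\ip{\theta}{x}\theta$ act on lists
entrywise, and $\#$ denotes the push forward.

\section{Background on Optimal Transport between Point Clouds}\label{sec:back}

\begin{definition}[Wasserstein distance]
$W_2^2(\mu_1,\mu_2)$ is the minimum of $\int|x-y|^2d\pi(x,y)$ over the
couplings $\pi$ of $\mu_1$ and $\mu_2$.
\end{definition}

Every doubly stochastic matrix is a convex combination of permutation matrices
\cite{birkhoff}. Hence, on $\Pdn$, WD takes its usual assignment form
\begin{equation}\label{eq:W}
W_2(\mu_1,\mu_2)=\min\{\|X-Y\|:\ \mu_X=\mu_1,\ \mu_Y=\mu_2\}.
\end{equation}
A minimizing pair $(X,Y)$ is called \emph{optimal}. Applying the same
permutation to both lists preserves optimality, so either list can be
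prescribed.

\paragraph{Sorting.}
We use the rearrangement inequality \cite[Thm.~368]{hlp}: if
$s_1\le\dots\le s_n$ and $t_1\le\dots\le t_n$, then for every permutation
$\sigma$,
\begin{equation}\label{eq:rearr}
\textstyle\sum_i s_{\sigma(i)}t_i\le\sum_i s_it_i .
\end{equation}
It is strict if both sequences increase strictly and $\sigma\neq\mathrm{id}$.

\paragraph{Projected WD.}
$\pwd_2^2(\mu_1,\mu_2)$ is the $\omega$-average of $\|X-Y\|^2$, where $X,Y$ are
$\theta$-sorted lists of $\mu_1,\mu_2$ \cite{rowland}. For $\theta$ outside
finitely many hyperplanes, these lists are unique and locally constant, so the
average is well defined.

\section{Definition and exactness of min-SWGG}\label{sec:main}

A measure has several $\theta$-sorted lists when distinct atoms have the same
projection, and \cite{mahey} does not say which to take. One can fix the
choice in advance, or include it in the minimization. We treat both readings.

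\begin{definition}[SWGG and its minima]
A \emph{sorting rule} assigns to each $\theta\in\Sd$ and $\mu\in\Pdn$ a
$\theta$-sorted list $L_\theta(\mu)$ of $\mu$. For instance, the
\emph{lexicographic rule} breaks ties by the successive coordinates. Given any
rule, set
\begin{align*}
\swgg_2(\mu_1,\mu_2,\theta)&=\|L_\theta(\mu_1)-L_\theta(\mu_2)\|,\\
\mswgg_2(\mu_1,\mu_2)&=\min_{\theta\in\Sd}\swgg_2(\mu_1,\mu_2,\theta),\\
\fswgg_2(\mu_1,\mu_2)&=\min\{\|X-Y\|:\ \theta\in\Sd,\ X,Y\text{ are
$\theta$-sorted lists of }\mu_1,\mu_2\}.
\end{align*}
\end{definition}
Both minima range over finitely many values, so they are attained.

\begin{thm}[Distance, upper bound and equality]\label{thm:main}
For every sorting rule, the following hold on $\Pdn$.
\begin{enumerate}
\item[i)] $\swgg_2(\cdot,\cdot,\theta)$ is a distance for each $\theta\in\Sd$.
\item[ii)] $W_2\le\fswgg_2\le\mswgg_2\le\pwd_2$.
\item[iii)] If $d\ge n$, and in particular if $d>2n$, then $\fswgg_2=W_2$ for
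all pairs of measures.
\item[iv)] $\mswgg_2=W_2$ whenever the $2n$ atoms are affinely independent. If
$d\ge n$, this equality holds for Lebesgue-almost every choice of the atoms.
\end{enumerate}
\end{thm}

The proof is in Supp.~\ref{app:proof}. Its only input from OT is
Eq.~\eqref{eq:W}.

\begin{remark}[General position]\label{rem:gp}
For $d>2n$, affine independence is the general position assumption that
\cite{mahey} makes implicitly by citing \cite{cover}. It cannot simply be
dropped from iv). With the lexicographic rule and $n=6$,
Supp.~\ref{app:example} gives measures with $W_2^2=1$ and
$\mswgg_2^2\ge 3/2$ in every dimension $d\ge2$.
\end{remark}

\section{SWGG along generalized geodesics, and further properties}\label{sec:geo}

\subsection{The generalized geodesic formula}

\begin{definition}[Pivot measure and generalized mean \cite{ags,mahey}]
A \emph{pivot measure} is a minimizer over $\nu\in\Pdn$ of
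\[
F(\nu)=W_2^2(Q^\theta_\#\mu_1,\nu)+W_2^2(\nu,Q^\theta_\#\mu_2).
\]
Let $Z$ be a list of the pivot, and let $X,Y$ be lists of $\mu_1,\mu_2$ such
that $(X,Z)$ and $(Y,Z)$ are optimal. Then $\mu_{(X+Y)/2}$ is a
\emph{generalized mean} of $\mu_1$ and $\mu_2$.
\end{definition}

\begin{proposition}[Geodesic formula]\label{prop:geo}
Let $X=L_\theta(\mu_1)$, $Y=L_\theta(\mu_2)$, $M=(X+Y)/2$ and $Z=Q^\theta M$.
Then $\mu_Z$ is the unique pivot measure, $\mu_M$ is a generalized mean (the
only one if there are no ties), and
\[
\swgg_2^2(\mu_1,\mu_2,\theta)
=2W_2^2(\mu_1,\mu_Z)+2W_2^2(\mu_Z,\mu_2)-4W_2^2(\mu_M,\mu_Z).
\]
\end{proposition}
See Supp.~\ref{app:formula} for the proof.

\subsection{Topological and metric properties}

None of the next three results relies on Proposition~\ref{prop:geo}. They are
proved in Supp.~\ref{app:weak}--\ref{app:bound}.

\begin{proposition}[Weak convergence]\label{prop:weak}
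For $\mu_k,\mu\in\Pdn$ and any sorting rule, the following are equivalent:
a) $\int f\,d\mu_k\to\int f\,d\mu$ for all bounded continuous $f$;
b) $\mswgg_2(\mu_k,\mu)\to0$;
c) $\fswgg_2(\mu_k,\mu)\to0$;
d) $\int f\,d\mu_k\to\int f\,d\mu$ for all continuous $f$.
\end{proposition}
By d), it makes no difference whether convergence of second moments is
included in the definition of weak convergence.

\begin{proposition}[Translation]\label{prop:trans}
Let $T^u(x)=x-u$, and let $m_1,m_2$ be the means of $\mu_1,\mu_2$. If the rule
commutes with translations, as the lexicographic one does, then
\[
\mswgg_2^2(T^u_\#\mu_1,T^v_\#\mu_2)
=\mswgg_2^2(\mu_1,\mu_2)+|u-v|^2-2\ip{u-v}{m_1-m_2}.
\]
The same identity always holds for $\fswgg$.
\end{proposition}

The supplement of \cite{mahey} conjectures a reverse inequality between
$\mswgg$ and WD, with a factor depending on $n$ and on the dimensions. Lists
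give one quickly. It is a complement, and nothing else here depends on it.

\begin{proposition}[Reverse bound]\label{prop:bound}
For every $d$ and every rule, $\mswgg_2\le(1+n^{3/2})\,W_2$ on $\Pdn$.
\end{proposition}

\subsection{Closed form of the WD}

\begin{lemma}\label{lem:closed}
Let $\mu_1,\mu_2\in\Pdn$, with $\mu_2$ supported on $\R\theta$, and let $X,Y$
be $\theta$-sorted lists of them. Both steps of
$x_i\mapsto Q^\theta x_i\mapsto y_i$ are optimal matchings, so is their
composition, and
\[
W_2^2(\mu_1,\mu_2)=W_2^2(\mu_1,Q^\theta_\#\mu_1)+W_2^2(Q^\theta_\#\mu_1,\mu_2).
\]
The two terms equal $\|X-Q^\theta X\|^2$ and
$W_2^2(P^\theta_\#\mu_1,P^\theta_\#\mu_2)$ respectively.
\end{lemma}
The proof is in Supp.~\ref{app:closed}.

\section{Conclusion}

Once a measure is written as a sorted list, the properties of $\mswgg$ become
facts of finite-dimensional Euclidean geometry, and exactness reduces to $n-1$
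linear equations. These equations involve an optimal matching, so they show
that a good direction exists without giving a faster way to find it. We have
not determined the smallest dimension in which exactness always holds.

\appendix

\section{Proofs and an example for Section \ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof}

\paragraph{i) Distance.}
A list determines its measure, so $L_\theta$ is an injection into a Euclidean
space. The pullback of a distance by an injection is a distance.

\paragraph{ii) Upper bound.}
The first three quantities minimize $\|X-Y\|$ over smaller and smaller sets of
pairs. For the last inequality, the minimum of $\swgg_2^2$ over $\theta$ is at
most its average.

\paragraph{iii) Equality.}
Let $(X,Y)$ be optimal and $e_i=y_i-x_i$. Since $d\ge n$, the $n-1$ equations
\begin{equation}\label{eq:system}
\ip{\theta}{e_i-e_1}=0,\qquad i=2,\dots,n,
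\end{equation}
have a solution $\theta\in\Sd$. Then
$\ip{\theta}{y_i}=\ip{\theta}{x_i}+\ip{\theta}{e_1}$ for all $i$. A permutation
that sorts $X$ therefore sorts $Y$, and it yields an optimal pair of
$\theta$-sorted lists.

\paragraph{iv) Equality for a fixed rule.}
The case $n=1$ is trivial. For $n\ge2$, it suffices to solve
\eqref{eq:system} with distinct numbers $\ip{\theta}{x_i}$. The
$\ip{\theta}{y_i}$ are then distinct too, so every rule returns the sorted
lists found in iii).

If the $2n$ atoms are affinely independent, there is an affine function with
$f(x_i)=f(y_i)=i$ for all $i$. Its normalized gradient is such a solution.

If $d\ge n$, use the linear coordinates $(X,E)$, with $E=Y-X$, on all pairs of
lists. The pairs admitting such a solution form a $\sigma$-compact, hence
measurable, set. For each $E$, fix a unit solution of \eqref{eq:system}. It
separates the $x_i$ for almost every $X$. By Fubini's theorem, almost every
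pair admits such a solution. For almost every pair, this then holds for all
$n!$ reorderings of $Y$, including an optimal one. \qed

\subsection{The example of Remark \ref{rem:gp}}\label{app:example}

For $k$ modulo $6$, let
$u_k=(\cos\frac{k\pi}3,\sin\frac{k\pi}3,0,\dots,0)$. Put
$(x_k,y_k)=(2u_k,u_k)$ for even $k$ and $(x_k,y_k)=(u_k,2u_k)$ for odd $k$.
These are twelve distinct points of the unit triangular lattice. Thus
$|x_k-y_l|\ge1$, with equality for $k=l$, and $W_2^2=1$.

For any $\theta$, the lexicographic rule places the midpoint of two distinct
atoms between them. Since $u_k$ is the midpoint of $2u_{k-1}$ and $2u_{k+1}$,
the first list starts with some $2u_k$, $k$ even, and the second with some
$2u_l$, $l$ odd. These points are at distance at least $2$, so
$\swgg_2^2\ge(4+5)/6=3/2$.

\section{Proofs for Section \ref{sec:geo}}\label{app:geo}

We write $Q$ for $Q^\theta$.

\subsection{Proof of the closed form (Lemma \ref{lem:closed})}\label{app:closed}

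Let $A$ and $Z$ be $\theta$-sorted lists, with $z_i=t_i\theta$. Reordering $A$
changes $\|A-Z\|^2$ only through the term
$-\frac2n\sum_i\ip{\theta}{a_i}t_i$. Hence \eqref{eq:rearr} gives:
\begin{equation}\label{eq:key}
\text{two $\theta$-sorted lists, one of which lies on $\R\theta$, form an
optimal pair.}
\end{equation}
This applies to $(X,Y)$, $(X,QX)$ and $(QX,Y)$. The formula is then Pythagoras'
theorem, $\|X-Y\|^2=\|X-QX\|^2+\|QX-Y\|^2$. The last term is a one-dimensional
WD because $P^\theta$ is an isometry on $\R\theta$. \qed

\subsection{Proof of the geodesic formula (Proposition \ref{prop:geo})}\label{app:formula}

\paragraph{Formula.}
The lists $X,Y,M,Z$ are $\theta$-sorted and $Z$ lies on $\R\theta$. By
\eqref{eq:key}, the pairs $(X,Z)$, $(Y,Z)$ and $(M,Z)$ are optimal. The formula
is therefore the parallelogram law
\[
\|X-Y\|^2=2\|X-Z\|^2+2\|Y-Z\|^2-4\|M-Z\|^2 .
\]
Without ties, \eqref{eq:rearr} is strict, so $X$ and $Y$ are the only lists of
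$\mu_1$ and $\mu_2$ optimally paired with $Z$. The claims on $\mu_M$ follow
once $\mu_Z$ is identified as the pivot.

\paragraph{Pivot.}
Given $\nu=\mu_V$, take lists $A,B$ of $Q_\#\mu_1,Q_\#\mu_2$ optimally paired
with $V$. By the parallelogram law and \eqref{eq:key},
\[
F(\nu)=\tfrac12\|A-B\|^2+2\bigl\|V-\tfrac{A+B}2\bigr\|^2
\ \ge\ \tfrac12\|QX-QY\|^2=F(\mu_Z).
\]
Equality forces $V=(A+B)/2$ with $(A,B)$ optimal. In that case
$\ip{a_i-a_j}{b_i-b_j}\ge0$ for all $i,j$, since otherwise exchanging $b_i$ and
$b_j$ would lower the cost. As $A$ and $B$ lie on $\R\theta$, a permutation
that sorts $A+B$ then sorts both. It turns them into $QX$ and $QY$, so
$\nu=\mu_Z$. \qed

\subsection{Proof of weak convergence (Proposition \ref{prop:weak})}\label{app:weak}

Assume a). Choose $\theta$ separating the distinct atoms of $\mu$, so that
$\mu$ has only one $\theta$-sorted list $X$. Testing against
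$\min(1,\operatorname{dist}(\cdot,\operatorname{supp}\mu))$ shows that the
lists $L_\theta(\mu_k)$ are bounded. Any subsequential limit is
$\theta$-sorted, and by a) it is a list of $\mu$, so it is $X$. Thus
$\swgg_2(\mu_k,\mu,\theta)=\|L_\theta(\mu_k)-X\|\to0$, which gives b).

By Theorem~\ref{thm:main} ii), b) implies c), and c) implies
$W_2(\mu_k,\mu)\to0$. By \eqref{eq:W}, suitable lists of $\mu_k$ then converge
to a fixed list of $\mu$. This gives d), which contains a). \qed

\subsection{Proof of the translation property (Proposition \ref{prop:trans})}

Translating a list does not affect whether it is $\theta$-sorted. The pairs in
either minimum are therefore replaced by their translates, whose costs are
\[
\tfrac1n\textstyle\sum_i|(x_i-u)-(y_i-v)|^2
=\|X-Y\|^2+|u-v|^2-2\ip{u-v}{m_1-m_2}.
\]
The added terms are the same for all pairs. \qed

\subsection{Proof of the reverse bound (Proposition \ref{prop:bound})}\label{app:bound}

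We bound displacements by inversions, in the spirit of \cite{dg}. We also use
the fact \cite{gw} that a uniform random hyperplane through the origin
separates two nonzero vectors at angle $\alpha$ with probability $\alpha/\pi$.

Let $(X,Y)$ be optimal, $e_i=y_i-x_i$, and draw $\theta\sim\omega$. Almost
surely the sorted lists are unique. Apply to both $X$ and $Y$ a permutation
that sorts $X$. Then sort the second list by exchanging adjacent entries that
are strictly out of order.

Fix $i<j$, and put $a=x_i-x_j$ and $b=y_i-y_j$. The entries $y_i,y_j$ are
exchanged at most once, and only if $\ip{\theta}{a}\ip{\theta}{b}\le0$. The
exchange moves the list by $\sqrt{2/n}\,|b|$. The probability $p$ of this sign
condition satisfies
\[
p\,|b|\le|a-b|=|e_i-e_j|.
\]
This is trivial if $|a-b|\ge|b|$. Otherwise $a$ and $b$ are nonzero and make
an angle $\alpha<\pi/2$, and $p=\alpha/\pi\le\sin\alpha\le|a-b|/|b|$. By the
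triangle inequality,
\[
\mswgg_2\le\int\swgg_2\,d\omega
\le W_2+\sqrt{2/n}\,\sum_{i<j}|e_i-e_j|\le(1+n^{3/2})\,W_2 .
\]
The last step is the Cauchy--Schwarz inequality over at most $n^2/2$ terms,
together with $\sum_{i<j}|e_i-e_j|^2\le n\sum_i|e_i|^2=n^2W_2^2$. \qed

\end{document}
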